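\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Bounds on the Nonconvexity of the Pareto Optimal Set for Scalar Autonomous Finite Horizon Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how nonconvex the Pareto optimal set can be for an autonomous finite-horizon control problem with one state variable, bounded Lipschitz data and $p$ integral objectives. We first show that the closure of the objective space is the union of a three-parameter family of convex sets. We deduce that $O(\eta^{-3})$ convex sets describe it to accuracy $\eta$, with a constant independent of $p$. No smaller exponent is valid uniformly in $p$. When the control set is finite, Chebyshev scalarizations can therefore be solved globally to accuracy $\eta$ in time polynomial in $p$, $1/\eta$ and the number of controls. We then prove that a strongly concave submanifold of the Pareto optimal set has dimension at most five, and that five occurs. With two state variables, the number of convex sets can be exponential in $1/\eta$ as $p$ grows, the scalarization problem is NP-hard, and strongly concave submanifolds of every dimension occur.
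\end{abstract}

\section{Introduction}

A system that is steered over a fixed period is often judged by several integral costs at once, such as fuel, wear and exposure to various risks. Solving the resulting multiobjective optimal control problem (MOC) means describing the Pareto optimal elements of the objective space, that is, of the set of attainable cost vectors in $\R^p$. If this set is convex, each Pareto optimal element minimizes a weighted sum of the costs \cite{SNT}. For nonlinear problems it need not be convex, and weighted sums can miss almost all of the Pareto optimal set.

The methods that solve nonconvex problems globally work in a space whose dimension grows with $p$. Kumar and Vladimirsky \cite{KV} and D\'esilles and Zidani \cite{DZ} adjoin cost variables to the state and solve a Hamilton--Jacobi equation. Guigue \cite{G} identifies the epigraph of the set-valued return function with a viability kernel and approximates it on a lattice in time, state and cost. The grids involved have a size exponential in $p$, even for a single state variable. One can instead scalarize and apply nonlinear programming \cite{KM} or, for static problems, a primal-dual iteration \cite{LCLD}. The scalar problems then remain nonconvex.

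Our starting point is the family of test problems in \cite[\S 8]{G}. These are autonomous and have one state variable. Their Pareto optimal sets can be concave or disconnected, but they can be written down, because the cost of a trajectory depends only on its terminal state. For general running costs this is no longer so, and the costs can depend on the whole trajectory. We ask how nonconvex the Pareto optimal set of a scalar autonomous problem can then be, and whether it becomes more so as objectives are added.

We show that, for bounded Lipschitz data, the nonconvexity obeys bounds that do not involve $p$. The first step is that the costs of the relaxed trajectories with a given minimum, maximum and terminal state form a convex set (Theorem \ref{th:char}). It follows that $O(\eta^{-3})$ convex sets describe the objective space to accuracy $\eta$ (Theorem \ref{th:approx}). For a finite control set these are given by small linear programs, which yields a global method with running time polynomial in $p$ (Corollary \ref{cor:algo}). The exponent $3$ is optimal among bounds uniform in $p$ (Theorem \ref{th:three}). It drops to $5/2$, which is again optimal, when the nonzero speeds are bounded away from zero.

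Three parameters suggest at most three directions of concavity. The correct number is five: a strongly concave submanifold of the Pareto optimal set (Definition \ref{def:conc}) has dimension at most five, and this is attained (Theorems \ref{th:six} and \ref{th:five}). Each of the two extreme states can contribute two dimensions, through a space-filling curve, while the terminal state contributes one. All these bounds fail with two state variables, even if one of them is only a clock (Theorem \ref{th:two}).

The closest structural results known to us are the following. For a single objective, Cupini and Marcelli \cite{CM} prove monotonicity properties of minimizers of scalar autonomous variational problems. For a Dubins car that turns to one side only, Patsko and Fedotov \cite{PF1,PF2} show that the positions reachable with a given final heading form a convex set; compare Remark \ref{rem:special}. Linear programs over occupation measures go back to Vinter and Lewis \cite{VL}, among others. They are exact for one objective, but Korda and R\'ios-Zertuche \cite[\S 4]{KR} show that integral constraints can create a gap in every dimension. For scalar autonomous problems, Theorem \ref{th:char} removes this gap at the price of three parameters. Its proof uses the classical device of taking the state as the independent variable. We know of no earlier counterpart of the quantitative results.

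In \S\ref{s:P} we state the problem, and in \S\ref{s:meas} we introduce two measures of nonconvexity. The objective space of a scalar problem is characterized in \S\ref{s:char} and approximated in \S\ref{s:approx}. In \S\ref{s:conc} we bound the dimension of its concave parts. The algorithm is given in \S\ref{s:algo}, the examples that establish sharpness in \S\ref{s:ex}, and some open questions in \S\ref{s:con}.

\section{The control problem} \label{s:P}

We write $\|\cdot\|$ for the supremum norm, $\B$ for its closed unit ball, and $\one=(1,\dots,1)$. Distances refer to this norm, inequalities between vectors hold componentwise, and $r^\pm=\max\{\pm r,0\}$.

Let $U$ be a nonempty compact subset of a Euclidean space. Let $f:\R^n\times U\to\R^n$ and $L:\R^n\times U\to\R^p$ be continuous, bounded in norm by $M$, and $K$-Lipschitz in the first variable. A measurable control $u:[0,T]\to U$ determines a trajectory and a cost by
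\[
\dot x=f(x,u),\qquad x(0)=0,\qquad J=\int_0^T L(x(t),u(t))\,dt .
\]
The objective space $Y$ is the set of these costs. This is the setting of \cite{G}. The choice of $0$ as initial time and state is only a normalization, so our results apply to every value of the set-valued return function. We call the problem \emph{scalar} if $n=1$.

For a finite measure $\nu$ on $U$, we write $|\nu|$ for its mass and $f(x,\nu)=\int f(x,u)\,\nu(du)$, and likewise for $L$. A \emph{process} consists of a relaxed control, that is, a measurable family $(\nu_t)$ of probability measures on $U$, and a solution of $\dot x=f(x,\nu_t)$. Unless stated otherwise, it starts at $0$ and has duration $T$. Its cost is $\int L(x(t),\nu_t)\,dt$. By the relaxation and compactness theorems \cite[Theorems 2.5.3 and 2.7.2]{V}, the set $Z$ of costs of processes is compact and equals the closure of $Y$.

The Pareto optimal set is
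\[
V=\{y\in Z:\ \text{no } z\in Z\setminus\{y\} \text{ satisfies } z\le y\}.
\]
Since $Z$ is compact, the closed set $Z_+=Z+\R^p_+$ equals $V+\R^p_+$.

The letter $C$ denotes constants that depend only on $K$, $M$ and $T$. In particular, they do not depend on $p$ or $U$.

\section{Two measures of nonconvexity} \label{s:meas}

The first measure counts convex pieces.

\begin{definition}
For $\eta>0$, let $N(\eta)$ be the least number of convex subsets of $Z_++\eta\B$ whose union contains $V$.
\end{definition}

If $Z_+$ is convex, then $N(\eta)=1$. The second measure is based on the gap
\[
g(y,y')=\dist\big(\tfrac12(y+y'),Z_+\big),\qquad y,y'\in Z_+ .
\]
For $\eta\ge0$, we have $g(y,y')\le\eta$ if and only if some process has cost at most $\frac12(y+y')+\eta\one$.

\begin{definition} \label{def:conc}
A set $S\subset Z_+$ is \emph{strongly concave} if there is $\kappa>0$ such that $g(y,y')\ge\kappa\|y-y'\|^2$ for all $y,y'\in S$.
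\end{definition}

The two notions are linked by the usual argument on points that do not see each other \cite{Val}.

\begin{lemma} \label{lem:pack}
If $S\subset Z_+$ and $g(y,y')>\eta$ for all distinct $y,y'\in S$, then $N(\eta)\ge\#S$. If $Z_+$ contains a strongly concave $C^1$ submanifold of dimension $d$, then $\liminf_{\eta\to0}\eta^{d/2}N(\eta)>0$.
\end{lemma}

\begin{proof}
Adding $\R^p_+$ to the sets of a cover of $V$ gives convex subsets of $Z_++\eta\B$ that cover $Z_+$. Each contains at most one point of $S$. For the second claim, take for $S$ a maximal $2\sqrt{\eta/\kappa}$-separated subset of a compact piece of the submanifold.
\end{proof}

\section{Characterization of the objective space} \label{s:char}

In this section $n=1$. We describe exactly which measures arise as occupation measures of processes.

The \emph{type} of a process is
\[
\theta=(a,b,c)=\big(\min x,\ \max x,\ x(T)\big).
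\]
Its \emph{occupation measure} is the measure $\mu=\int_0^T\delta_{x(t)}\otimes\nu_t\,dt$ on $\R\times U$, and its cost is $\int L\,d\mu$. Let $Z_\theta$ be the set of costs of the processes of type $\theta$.

A process with $c\ge0$ is \emph{normal} if its trajectory consists of three consecutive monotone arcs
\[
0\to a\to b\to c,
\]
possibly of zero duration, and the occupation measure of the last arc is concentrated on $\{f<0\}$. For $c<0$ we use the arcs $0\to b\to a\to c$ and the set $\{f>0\}$. The last arc of a normal process is thus strictly monotone.

For a finite nonnegative measure $\mu$ on $\R\times U$, let $F^\pm_\mu$ be the image of $f^\pm\mu$ under $(x,u)\mapsto x$. We call $F^+_\mu-F^-_\mu$ the \emph{net flux} of $\mu$. Let $\ell_I$ denote Lebesgue measure on an interval $I$. For $a\le0\le c\le b$, let $\mathcal M_\theta$ be the set of nonnegative measures on $[a,b]\times U$ of mass $T$ such that
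\begin{equation} \label{eq:M}
F^+_\mu-F^-_\mu=\ell_{[0,c]},\qquad F^+_\mu\ge\ell_{[a,b]} .
\end{equation}
For $a\le c<0\le b$, exchange $F^+_\mu$ and $F^-_\mu$ and replace $[0,c]$ by $[c,0]$. The two conditions play the roles of balance and connectedness in Euler's criterion for a trail in a graph.

\begin{lemma} \label{lem:arc}
Let $\alpha\le\beta$, and let $\mu$ be a nonnegative measure on $[\alpha,\beta]\times U$ with mass $\tau<\infty$ and net flux $\ell_{[\alpha,\beta]}$. Then $\mu$ is the occupation measure of a process of duration $\tau$ whose trajectory is nondecreasing from $\alpha$ to $\beta$. If the net flux is $-\ell_{[\alpha,\beta]}$, the same holds with a nonincreasing trajectory from $\beta$ to $\alpha$.
\end{lemma}

\begin{proof}
By reflection it suffices to prove the first claim. If $\tau=0$, then $\alpha=\beta$ and the claim is trivial. Otherwise, disintegrate $\mu=\pi(d\xi)\,\mu_\xi(du)$ with probability measures $\mu_\xi$, and put $w(\xi)=f(\xi,\mu_\xi)$. The hypothesis reads $w\pi=\ell_{[\alpha,\beta]}$. In particular, $w$ vanishes at the atoms of $\pi$. The function
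\[
x(t)=\min\{\xi\in[\alpha,\beta]:\ \pi([\alpha,\xi])\ge t\},\qquad 0\le t\le\tau,
\]
is nondecreasing and carries $\ell_{[0,\tau]}$ to $\pi$.

Fix $t$. The set $\{s:x(s)\le x(t)\}$ contains $[0,t]$, and $x(s)=x(t)$ on the difference of these two sets. Either the difference is a null set, or $x(t)$ is an atom of $\pi$ and $w(x(t))=0$. In both cases,
\[
\int_0^t w(x(s))\,ds=\int_{[\alpha,x(t)]}w\,d\pi=x(t)-\alpha .
\]
Hence $x$ is the trajectory from $\alpha$ of the relaxed control $\nu_t=\mu_{x(t)}$, and its occupation measure is $\mu$. For $t=\tau$ the left-hand side is $\int w\,d\pi=\beta-\alpha$, so $x(\tau)=\beta$.
\end{proof}

\begin{theorem} \label{th:char}
Let $n=1$. The occupation measures of the processes of type $\theta$ are exactly the elements of $\mathcal M_\theta$, and each of them comes from a normal process of type $\theta$. Consequently $Z=\bigcup_\theta Z_\theta$, where every
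\[
Z_\theta=\Big\{\int L\,d\mu:\ \mu\in\mathcal M_\theta\Big\}
\]
is compact and convex.
\end{theorem}

\begin{proof}
By reflection we may assume that $c\ge0$.

First, take a process of type $\theta$ with occupation measure $\mu$. For continuous $\varphi$,
\[
\int\varphi\,d(F^+_\mu-F^-_\mu)=\int_0^T\varphi(x)\dot x\,dt=\int_0^c\varphi .
\]
If $\varphi\ge0$, we also have $\int\varphi\,dF^+_\mu\ge\int_E\varphi(x)\dot x\,dt$ for every measurable $E\subset[0,T]$. Choose times with $x(t_a)=a$ and $x(t_b)=b$.
\begin{itemize}
\item If $t_a\le t_b$, then $E=[t_a,t_b]$ gives the lower bound $\int_a^b\varphi$.
\item If $t_b<t_a$, then $E=[0,t_b]\cup[t_a,T]$ gives $\int_0^b\varphi+\int_a^c\varphi$. This is at least $\int_a^b\varphi$ because $c\ge0$.
\end{itemize}
Hence $\mu\in\mathcal M_\theta$.

Second, take $\mu\in\mathcal M_\theta$. By (\ref{eq:M}), $F^-_\mu\ge\ell_{[a,0]}+\ell_{[c,b]}$. The Radon--Nikodym theorem provides Borel functions $q_1,q_3:\R\to[0,1]$, vanishing outside the disjoint intervals $(a,0)$ and $(c,b)$ respectively, such that
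\[
q_1F^-_\mu=\ell_{[a,0]},\qquad q_3F^-_\mu=\ell_{[c,b]} .
\]
Put $\mu^i=q_i(x)1_{\{f<0\}}\mu$ for $i=1,3$, and $\mu^2=\mu-\mu^1-\mu^3\ge0$. The net fluxes of $\mu^1,\mu^2,\mu^3$ are
\[
-\ell_{[a,0]},\qquad \ell_{[0,c]}+\ell_{[a,0]}+\ell_{[c,b]}=\ell_{[a,b]},\qquad -\ell_{[c,b]} .
\]
Lemma \ref{lem:arc} turns these measures into monotone arcs $0\to a$, $a\to b$ and $b\to c$. Since the system is autonomous, the arcs can be concatenated. The result is a normal process of type $\theta$ and duration $T$, with occupation measure $\mu$.

Finally, $\mathcal M_\theta$ is convex, and it is weak$^*$ compact because $f^+$ and $f^-$ are continuous.
\end{proof}

The weighting method therefore misses nothing once the type is prescribed.

\begin{corollary}
Let $n=1$. For every $y\in V$ there are a type $\theta$ and weights $w\in\R^p_+\setminus\{0\}$ such that $y$ minimizes $w\cdot z$ over $z\in Z_\theta$.
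\end{corollary}

\begin{proof}
Choose $\theta$ with $y\in Z_\theta$, and separate the disjoint convex sets $Z_\theta$ and $y-\operatorname{int}\R^p_+$.
\end{proof}

\begin{remark} \label{rem:special}
In the test problems of \cite{G}, each nonempty $Z_\theta$ is a single point determined by $c$. If $f\ge0$, the only types are $(0,c,c)$, so the costs with a given terminal state form a convex set. For a heading $x$ and $L=(\cos x,\sin x)$, this is the convexity found in \cite{PF1,PF2}.
\end{remark}

\section{Approximation of the objective space by convex sets} \label{s:approx}

We now discretize the state but neither the time nor the cost. The time spent near each grid point is an unknown, and it enters linearly. The construction is valid for every $n$. Fix $0<h\le1$, and put $\rho=(1+KT)h$.

A \emph{walk} is a sequence $\xi=(\xi_0,\dots,\xi_m)$ in $h\mathbf Z^n$ with $\xi_0=0$ and $\|\xi_k-\xi_{k-1}\|\le h$. A \emph{schedule} for $\xi$ is a sequence $\sigma=(\sigma_0,\dots,\sigma_m)$ of nonnegative measures on $U$ with $\sum_k|\sigma_k|=T$. Its nominal cost and its defects are
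\[
J_\xi(\sigma)=\sum_{k=0}^m L(\xi_k,\sigma_k),\qquad
d_k(\sigma)=\Big\|\sum_{i=0}^k f(\xi_i,\sigma_i)-\xi_k\Big\|,\qquad d_{-1}(\sigma)=0 .
\]
Since $J_\xi$ is linear and the $d_k$ are convex, the set
\[
P_\xi=\{J_\xi(\sigma):\ d_k(\sigma)\le\rho\ \text{for all }k\}
\]
is convex, possibly empty.

\begin{lemma} \label{lem:sound}
Let $z$ be the cost of the relaxed control that applies $\sigma_k/|\sigma_k|$ for a time $|\sigma_k|$, for $k=0,\dots,m$ in turn, skipping zero measures. Then
\[
\|z-J_\xi(\sigma)\|\le Ke^{KT}\sum_{k=0}^m|\sigma_k|\big(h+\max\{d_{k-1}(\sigma),d_k(\sigma)\}\big).
\]
\end{lemma}

\begin{proof}
Let $(x,\nu)$ be the process. On the $k$th time interval, put $\xi(t)=\xi_k$ and $\delta(t)=h+\max\{d_{k-1},d_k\}$. The function $\hat x(t)=\int_0^tf(\xi(s),\nu_s)\,ds$ is affine on this interval. Its values at the two ends are within $d_{k-1}+h$ and $d_k$ of $\xi_k$. Hence $\|\hat x-\xi\|\le\delta$.

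Put $D(t)=\int_0^t\|x-\xi\|\,ds$. Then $\|x-\hat x\|\le KD$, so $\dot D\le\delta+KD$ and $D(T)\le e^{KT}\int_0^T\delta\,dt$. The claim follows from $\|z-J_\xi(\sigma)\|\le KD(T)$.
\end{proof}

A process \emph{shadows} $\xi$ if $[0,T]$ can be divided into consecutive closed intervals $I_0,\dots,I_m$, possibly reduced to points, such that $\|x(t)-\xi_k\|\le h$ on $I_k$.

\begin{lemma} \label{lem:compl}
If a process with cost $z$ shadows $\xi$, then the schedule $\sigma_k=\int_{I_k}\nu_t\,dt$ satisfies $\|z-J_\xi(\sigma)\|\le KTh$ and $d_k(\sigma)\le\rho$ for all $k$.
\end{lemma}

\begin{proof}
Replacing $x(t)$ by $\xi_i$ on each $I_i$ changes the integrals of $L$ and $f$ by at most $KTh$. This gives the first claim. It also shows that $\sum_{i\le k}f(\xi_i,\sigma_i)$ is within $KTh$ of $x(\max I_k)$, which is within $h$ of $\xi_k$.
\end{proof}

Let $[x]=h\lfloor x/h+1/2\rfloor$, componentwise. We choose a family $\mathcal W_h$ of walks as follows.
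\begin{itemize}
\item If $n=1$, take the walks that move by steps $\pm h$ straight from $0$ to $[x_1]$, then to $[x_2]$, then to $[x_3]$, where $x_1,x_2,x_3\in[-MT,MT]$. There are at most $Ch^{-3}$ of them, each with at most $C/h$ entries.
\item If $n\ge2$, take all $3^{nm}$ walks with $m=\lceil2MT/h\rceil$.
\end{itemize}

\begin{theorem} \label{th:approx}
The Hausdorff distance between $Z$ and $\bigcup_{\xi\in\mathcal W_h}P_\xi$ is at most $Ch$. For $0<\eta\le1$,
\[
N(\eta)\le C\eta^{-3}\quad\text{if }n=1,\qquad N(\eta)\le e^{Cn/\eta}\quad\text{if }n\ge2 .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:sound} gives $P_\xi\subset Z+Ch\B$. For the other direction, by Lemma \ref{lem:compl}, it suffices to show that every $z\in Z$ is the cost of a process that shadows a walk in $\mathcal W_h$.

If $n=1$, take a normal process, by Theorem \ref{th:char}. Its trajectory is continuous and has three monotone arcs, so the successive values of $[x(t)]$ form a walk in $\mathcal W_h$. Let $I_k$ be the closure of the time interval during which the $k$th value is taken.

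If $n\ge2$, take any process, divide $[0,T]$ into $m+1$ equal intervals $I_k$, and put $\xi_k=[x(\min I_k)]$. The state moves by at most $h/2$ on $I_k$, so $\|x-\xi_k\|\le h$ there. Consecutive entries differ by at most $3h/2$, hence by at most $h$.

Let $C_0\ge1$ be a constant for which the Hausdorff bound holds, and take $h=\eta/(2C_0)$. The convex sets $P_\xi+C_0h\B$ cover $Z$ and lie in $Z+\eta\B$. This gives the bounds on $N(\eta)$.
\end{proof}

\begin{remark}
Adding $\R^p_+$ to both sets gives a first-order approximation of $V+\R^p_+$. As with the convergence of epigraphs in \cite{G}, this is not a statement about the Hausdorff distance between the Pareto optimal sets themselves.
\end{remark}

\section{The dimension of strongly concave sets} \label{s:conc}

In this section $n=1$. Theorem \ref{th:approx} and Lemma \ref{lem:pack} already exclude strongly concave submanifolds of dimension seven. To exclude dimension six, we show that the terminal state needs less resolution than the two extreme states.

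For each $z\in Z$, fix a normal process with cost $z$. Let $\tau_z(r)$ be the time that its last arc spends within distance $r$ of the terminal state. This arc is strictly monotone, so $\tau_z(r)$ decreases to $0$ as $r$ decreases to $0$.

\begin{proposition} \label{prop:group}
Let $0<h\le r\le1$ and $\epsilon>0$. The set $\{z\in Z:\tau_z(r)\le\epsilon\}$ is a union of at most $Ch^{-2}r^{-1}$ sets whose convex hulls lie in $Z+C(h+r\epsilon)\B$.
\end{proposition}

\begin{proof}
Classify the points according to $[a]$, $[b]$ and $\lfloor c/r\rfloor$. There are at most $Ch^{-2}r^{-1}$ classes, and each has either $c\ge0$ throughout or $c<0$ throughout. We treat a class with $c\ge0$. The other case is the same with the directions reversed.

Let $\sum_jw_jz_j$ be a finite convex combination of points of the class, with terminal states $c_j$. Let $\xi^j$ and $\sigma^j$ be the walks and schedules given by the proof of Theorem \ref{th:approx} and by Lemma \ref{lem:compl}. The walk $\xi^j$ runs $0\to[a]\to[b]\to[c_j]$. All these walks are therefore initial parts of the longest one, which we call $\xi$. Extend each $\sigma^j$ by zero measures to a schedule for $\xi$. Let $m_0$ be the last index of the shortest walk.

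The entries $\xi_k$ with $k\ge m_0$ lie between $\min_j[c_j]$ and $\max_j[c_j]$, in an interval of length at most $r+h\le2r$. Hence
\begin{equation} \label{eq:def}
d_k(\sigma^j)\le\rho\quad(k\le m_0),\qquad d_k(\sigma^j)\le\rho+2r\quad(k>m_0).
\end{equation}
During the steps $k>m_0$, the $j$th process is on its last arc and $[x(t)]<\max_i[c_i]$. Thus $c_j\le x(t)\le\max_ic_i\le c_j+r$, and so
\begin{equation} \label{eq:tail}
\sum_{k>m_0}|\sigma^j_k|\le\tau_{z_j}(r)\le\epsilon .
\end{equation}
By convexity, the schedule $\sigma=\sum_jw_j\sigma^j$ also satisfies (\ref{eq:def}), and its mass beyond $m_0$ is at most $\epsilon$. Lemma \ref{lem:sound} gives
\[
\dist(J_\xi(\sigma),Z)\le Ke^{KT}\big(T(h+\rho)+2r\epsilon\big).
\]
By Lemma \ref{lem:compl}, $J_\xi(\sigma)$ is within $KTh$ of $\sum_jw_jz_j$.
\end{proof}

\begin{corollary} \label{cor:gap}
Let $n=1$, and assume that there is $v_0>0$ such that $|f|\ge v_0$ wherever $f\ne0$. Then $N(\eta)\le C'\eta^{-5/2}$ for $0<\eta\le1$, where $C'$ depends only on $K$, $M$, $T$ and $v_0$.
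\end{corollary}

\begin{proof}
The last arc of a normal process has speed at least $v_0$, so $\tau_z(r)\le r/v_0$ for all $z$. Apply Proposition \ref{prop:group} with $r=\sqrt h$, $\epsilon=r/v_0$, and $h$ a small multiple of $\eta$.
\end{proof}

\begin{theorem} \label{th:six}
Let $n=1$. Every strongly concave set $S\subset Z_+$ has six-dimensional Hausdorff measure zero. In particular, a strongly concave $C^1$ submanifold has dimension at most five.
\end{theorem}

\begin{proof}
For each $y\in S$, choose $z(y)\in Z$ with $z(y)\le y$. Then
\[
g(y,y')\le\dist\big(\tfrac12(z(y)+z(y')),Z\big).
\]
Fix $\epsilon\in(0,1)$. The sets $S_j=\{y\in S:\tau_{z(y)}(1/j)\le\epsilon\}$ increase to $S$.

Let $r\le1/j$ and $h=\epsilon r$. By Proposition \ref{prop:group}, $S_j$ splits into at most $Ch^{-2}r^{-1}=C\epsilon h^{-3}$ parts, on each of which $g\le Ch$. By strong concavity, each part has diameter at most $(Ch/\kappa)^{1/2}$. The sixth powers of these diameters add up to at most $C\epsilon\kappa^{-3}$. Letting $r\to0$ gives $\mathcal H^6(S_j)\le C\epsilon\kappa^{-3}$.

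Hausdorff measure is a regular outer measure, so it is continuous along increasing sequences of arbitrary sets \cite[2.1.5]{F}. Hence $\mathcal H^6(S)\le C\epsilon\kappa^{-3}$, and $\epsilon$ is arbitrary.
\end{proof}

A smooth Pareto optimal set therefore has at most five principal curvatures of the concave sign.

\begin{corollary} \label{cor:curv}
Let $n=1$. Assume that $Z_+$ coincides near $y_0$ with $\{\varphi\ge0\}$, where $\varphi$ is of class $C^2$, $\varphi(y_0)=0$ and $\nabla\varphi(y_0)\ne0$. Then $\nabla^2\varphi(y_0)$ is not positive definite on any six-dimensional subspace of $\nabla\varphi(y_0)^\perp$.
\end{corollary}

\begin{proof}
Suppose that $E$ is such a subspace. Near $y_0$, the set $\{\varphi=0\}\cap(y_0+E+\R\nabla\varphi(y_0))$ is a six-dimensional $C^2$ submanifold tangent to $E$. The chords of a small piece $S$ of it are nearly parallel to $E$. Taylor's formula then gives $\varphi(\frac12(y+y'))\le-\kappa'\|y-y'\|^2$ on $S$, for some $\kappa'>0$. Since $\varphi$ is locally Lipschitz, $S$ is strongly concave. This contradicts Theorem \ref{th:six}.
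\end{proof}

\section{An algorithm polynomial in the number of objectives} \label{s:algo}

Let $n=1$ and let $U$ be finite. Listing an $\eta$-net of $V$ can take of the order of $\eta^{1-p}$ points, even when $V$ is a simplex. We therefore compute the Chebyshev value
\[
v(q)=\min_{z\in Z}\ \max_{1\le i\le p}(z_i-q_i),\qquad q\in\R^p .
\]
This function determines $V$, since $V+\R^p_+=\{q:v(q)\le0\}$. It also decides whether $p$ integral budgets $q_i$ can be met together by a process.

\medskip\noindent\textbf{Algorithm.}
\begin{description}
\item[1] For each $\xi\in\mathcal W_h$, minimize $\zeta\in\R$ over the variables $\zeta$ and $\sigma_{k,u}\ge0$, subject to
\begin{gather*}
\sum_{k,u}\sigma_{k,u}=T,\qquad \sum_{k,u}\sigma_{k,u}L(\xi_k,u)\le q+\zeta\one,\\
\Big|\sum_{i\le k}\sum_u\sigma_{i,u}f(\xi_i,u)-\xi_k\Big|\le\rho\quad\text{for all }k .
\end{gather*}
\item[2] Return the least of the optimal values, $v_h(q)$, and the relaxed control that Lemma \ref{lem:sound} associates with a schedule attaining it.
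\end{description}

\begin{corollary} \label{cor:algo}
We have $|v_h(q)-v(q)|\le Ch$, and the returned control has cost at most $q+(v(q)+Ch)\one$. The algorithm solves at most $Ch^{-3}$ linear programs. Each has at most $C\,\#U/h$ variables and, apart from nonnegativity, at most $p+C/h$ constraints.
\end{corollary}

\begin{proof}
The program for $\xi$ minimizes the $1$-Lipschitz function $\max_i(z_i-q_i)$ over $P_\xi$. The error bounds follow from Theorem \ref{th:approx} and Lemma \ref{lem:sound}, and the sizes from the definition of $\mathcal W_h$.
\end{proof}

Linear programs with rational coefficients can be solved in polynomial time \cite{S}. For fixed $K$, $M$, $T$ and rational coefficients, $v(q)$ is thus computed to accuracy $\eta$ in time polynomial in $p$, $\#U$, $1/\eta$ and the bit length of the coefficients.

\section{Examples} \label{s:ex}

The examples of this section show that the preceding bounds are sharp, and that they do not extend to two state variables.

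\subsection{The exponent three}

\begin{theorem} \label{th:three}
For each $0<\eta\le10^{-3}$ there is a scalar problem with $K=M=1$, $T=14$, four controls and $O(1/\eta)$ objectives such that $N(\eta)\ge(260\eta)^{-3}$.
\end{theorem}

\begin{proof}
Put $s=22\eta$, $U=\{-1,-s,0,1\}$ and $f(x,u)=u$. Let $G_a$, $G_b$ and $G_c$ be the sets of multiples of $130\eta$ in $[-2,-1]$, $[3,4]$ and $[1,2]$. The running costs are $u^+$, $u^-$, and
\begin{align*}
L_\xi&=-(4\eta-|x-\xi|)^+, && \xi\in G_a\cup G_b,\\
L_\xi&=-1_{\{u=-s\}}\big(s-\dist(x,[\xi,\xi+s])\big)^+, && \xi\in G_c .
\end{align*}
We call the first two costs the ascent $A$ and the descent $D$, and denote the others by $J_\xi$. Note that $J_\xi\le0$.

For $\theta=(a,b,c)\in G_a\times G_b\times G_c$, move at unit speed to $a$ and rest for one time unit. Do the same at $b$. Then move at unit speed to $c+s$, apply the control $-s$ for one time unit, and rest until time $T$. The cost $z^\theta$ of this process satisfies
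\[
A=b-a,\qquad D=b-a-c,\qquad J_a\le-4\eta,\qquad J_b\le-4\eta,\qquad J_c=-s .
\]
There are at least $(260\eta)^{-3}$ such $\theta$. By Lemma \ref{lem:pack}, it suffices to show that $g(z^\theta,z^{\theta'})\le\eta$ implies $\theta=\theta'$.

Take a process with cost at most $\frac12(z^\theta+z^{\theta'})+\eta\one$, and put $(\bar a,\bar b,\bar c)=\frac12(\theta+\theta')$. For this process,
\[
A\le\bar b-\bar a+\eta,\qquad D\le\bar b-\bar a-\bar c+\eta .
\]
Its costs $J_a,J_{a'},J_b,J_{b'}$ are negative, so it comes within $4\eta$ of each of $a,a',b,b'$. If its minimum and maximum are attained at times $t_a$ and $t_b$, then
\begin{equation} \label{eq:range}
x(t_b)-x(t_a)\ge\bar b-\bar a+\tfrac12|a-a'|+\tfrac12|b-b'|-8\eta .
\end{equation}
Since $\bar c\ge1$, this exceeds $D$. Hence $t_a<t_b$.

Let $w$ be the ascent outside $[t_a,t_b]$ plus the descent inside $[t_a,t_b]$. Then $A=x(t_b)-x(t_a)+w$, and (\ref{eq:range}) gives
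\[
w+\tfrac12|a-a'|+\tfrac12|b-b'|\le9\eta .
\]
It follows that $a=a'$, $b=b'$ and $w\le9\eta$.

Suppose that $c\ne c'$, say $c<c'$. We have $x(T)=A-D\ge\bar c-9\eta$. Since $w\le9\eta$,
\[
x(t)\le9\eta<c-s\quad(t\le t_a),\qquad x(t)\ge\bar c-18\eta\ge c+47\eta>c+2s\quad(t\ge t_b).
\]
Thus $L_c$ vanishes along the process outside $[t_a,t_b]$. Since $L_c\ge-u^-$, we get $J_c\ge-w\ge-9\eta$. But the assumption on the cost gives $J_c\le-s/2+\eta=-10\eta$, a contradiction.
\end{proof}

\subsection{Five directions of concavity}

\begin{theorem} \label{th:five}
There is a scalar problem with $p=9$ and $f\in\{-1,0,1\}$ whose Pareto optimal set contains a strongly concave piece of a five-dimensional paraboloid. For this problem, $N(\eta)$ has exact order $\eta^{-5/2}$ as $\eta\to0$.
\end{theorem}

\begin{proof}
Let $|\cdot|$ denote the Euclidean norm. Hilbert's curve \cite{Sag} is a surjection $\gamma:[0,1]\to[0,1]^2$ such that, for some constant $\Lambda$,
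\begin{equation} \label{eq:hilb}
|\gamma(s)-\gamma(s')|^2\le\Lambda|s-s'| .
\end{equation}
Let $T=13$. Let $U$ be the disjoint union of $\{-1,0,1\}$ and two copies $U_1,U_2$ of $[0,1]$, whose elements we denote by $s$. Put $f=u$ on $\{-1,0,1\}$ and $f=0$ on $U_1\cup U_2$.

We define the costs as integrals against the occupation measure $\mu$, writing $\int_i$ for integration over $\R\times U_i$. Put
\begin{gather*}
X_i=\int_i\gamma(s)\,d\mu,\qquad t_i=\int_i d\mu,\qquad c=\int f\,d\mu,\qquad X=(X_1,X_2,c)\in\R^5,\\
R=\int f^+d\mu+\int_1\big(|x+1+s|+x\big)\,d\mu+\int_2\big(|x-3-s|-x\big)\,d\mu,\\
W=\Lambda R-\sum_{i=1}^2\int_i|\gamma(s)|^2\,d\mu-\int2xf\,d\mu .
\end{gather*}
Here $c$ is the terminal state and $\int2xf\,d\mu=c^2$. The cost vector is $(X,t_1,t_2,-\Sigma,W)$, where $\Sigma$ is the sum of the first seven components. To make $L$ bounded, replace $x$ by its projection on $[-13,13]$. This does not change the cost of any process.

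\emph{Attained points.} Let $X\in Q=[0,1]^4\times[1,2]$, and choose $s_i$ with $\gamma(s_i)=X_i$. Move at unit speed to $a=-1-s_1$ and apply $s_1\in U_1$ for one time unit. Move to $b=3+s_2$ and apply $s_2\in U_2$ for one time unit. Then move to $c$ and rest. This process has $R=(b-a)+a-b=0$, so its cost is
\[
y(X)=\big(X,\ 1,\ 1,\ -\one\cdot X-2,\ -|X|^2\big).
\]

\emph{A lower bound for $W$.} Take any process of type $(a,b,c)$ with $c\ge0$. Let $s_1$ and $s_2$ now be the points of $[0,1]$ nearest to $-1-a$ and $b-3$. For $x\in[a,b]$ and $s\in[0,1]$, the triangle inequality gives
\[
|x+1+s|+x-a\ge|s-s_1|,\qquad |x-3-s|+b-x\ge|s-s_2| .
\]
Moreover $\int f^+d\mu\ge b-a$ by (\ref{eq:M}). Hence
\[
R\ge\sum_{i=1}^2\int_i|s-s_i|\,d\mu+a(t_1-1)-b(t_2-1).
\]
By (\ref{eq:hilb}) and the inequality $2\gamma(s_i)\cdot X_i\le|\gamma(s_i)|^2+|X_i|^2$,
\[
\Lambda\int_i|s-s_i|\,d\mu\ge\int_i|\gamma(s)-\gamma(s_i)|^2d\mu
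\ge\int_i|\gamma(s)|^2d\mu-|X_i|^2+(t_i-1)|\gamma(s_i)|^2 .
\]
Combining these estimates, we obtain
\begin{equation} \label{eq:W}
W\ge-|X|^2-(13\Lambda+2)\big(|t_1-1|+|t_2-1|\big).
\end{equation}

\emph{Optimality and concavity.} Let $X',X''\in Q$ have midpoint $\bar X$, and let $0\le\eta\le1/7$. Suppose that a process has cost at most $\frac12(y(X')+y(X''))+\eta\one$. The first eight inequalities force $(X,t_1,t_2)$ to be within $7\eta$ of $(\bar X,1,1)$. In particular $c\ge0$. By (\ref{eq:W}) and the ninth inequality, there is an absolute constant $C_1$ such that
\[
-|\bar X|^2-C_1\eta\le W\le-|\bar X|^2-\tfrac14|X'-X''|^2+\eta .
\]
For $X'=X''$ and $\eta=0$, the cost must equal $y(X')$. Hence $y(Q)\subset V$. In general,
\[
g(y(X'),y(X''))\ge\min\Big\{\frac17,\ \frac{|X'-X''|^2}{4(C_1+1)}\Big\}.
\]
Since $y$ is Lipschitz on the bounded set $Q$, the set $y(Q)$ is strongly concave. The order of $N(\eta)$ follows from Lemma \ref{lem:pack} and Corollary \ref{cor:gap}.
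\end{proof}

\subsection{Two state variables}

In the next theorem the first state variable is a clock. Its examples are therefore also scalar nonautonomous problems.

\begin{theorem} \label{th:two}
Let $n=2$ and $U=\{-1,1\}$.
\begin{enumerate}
\item For each $0<\eta\le1/200$ there is a problem with $K=2$, $M=T=1$ and $p=2^k+1$, where $k=\lfloor1/(200\eta)\rfloor$, such that $N(\eta)\ge e^{k/8}$.
\item Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $v(q)$ to accuracy $\eta$ in time polynomial in $1/\eta$ and the size of the input. This holds already for explicitly given piecewise linear data with $K=2$ and $M=T=1$.
\item For each $d$ there is a problem with $p=d+2$ whose Pareto optimal set is a strongly concave piece of a $d$-dimensional paraboloid.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first two parts, the state is $(s,x)$, with $\dot s=1$ and $\dot x=u$. Divide $[0,1]$ into $k$ equal blocks. Let $\beta(s)$ be the distance from $s$ to the ends of its block, with $\beta=0$ outside $[0,1]$. The integral of $\beta$ over a block is $\alpha=1/(4k^2)$. For $\omega\in\{-1,0,1\}^k$, let $x_\omega$ equal $\omega_i\beta$ on the $i$th block and $0$ outside $[0,1]$. Define the running costs
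\[
L_*=\min\big\{\big||x|-\beta(s)\big|,1\big\},\qquad
L_\omega=\min\{x^+,x_\omega(s)^+\}+\min\{x^-,x_\omega(s)^-\},
\]
with integrals $J_*$ and $J_\omega$. The truncation in $L_*$ has no effect along trajectories. For $\omega'\in\{-1,1\}^k$, the function $x_{\omega'}$ is a trajectory with
\[
J_*=0,\qquad J_\omega=\alpha A(\omega,\omega'),\qquad\text{where } A(\omega,\omega')=\#\{i:\omega_i=\omega'_i\}.
\]

We claim that for every process there is $\omega'\in\{-1,1\}^k$ such that
\begin{equation} \label{eq:round}
J_\omega\ge\alpha A(\omega,\omega')-5J_*\quad\text{for all }\omega .
\end{equation}
Let $e_i$ be the integral of $L_*$ over the $i$th block. Suppose that $x(t)=0$ at a point of this block. Then $\beta-|x|\ge\beta(t)-2|t'-t|$ at every $t'$ with $|t'-t|\le\beta(t)/2$, so $e_i\ge\beta(t)^2/2$. Hence $x$ has a constant sign on the subinterval where $\beta>\sqrt{2e_i}$. Let $\omega'_i$ be this sign, chosen arbitrarily if the subinterval is empty. On the subinterval, $|x-x_{\omega'}|=L_*$. On the rest of the block, $|x-x_{\omega'}|\le L_*+2\beta$, and the integral of $\beta$ there is at most $2e_i$. Summing over the blocks gives $\int_0^1|x-x_{\omega'}|\,dt\le5J_*$. Since $L_\omega$ is $1$-Lipschitz in $x$, this proves (\ref{eq:round}).

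\emph{Part 1.} Use $L_*$ and all $L_\omega$ with $\omega\in\{-1,1\}^k$. Let $\omega^1$ and $\omega^2$ differ in at least $k/4$ places. Suppose that the costs of $x_{\omega^1}$ and $x_{\omega^2}$ have gap at most $\eta$, and take a process that shows this. It has $J_*\le\eta$. Applying (\ref{eq:round}) with $\omega=\omega'$ gives
\[
k\alpha-5\eta\le J_{\omega'}\le\tfrac\alpha2\big(A(\omega',\omega^1)+A(\omega',\omega^2)\big)+\eta\le\tfrac78k\alpha+\eta .
\]
Thus $\eta\ge1/(192k)$, contrary to the choice of $k$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sign vectors. A greedy choice therefore gives at least $e^{k/8}$ vectors at mutual distances at least $k/4$. Lemma \ref{lem:pack} applies to their costs.

\emph{Part 2.} Take an instance of 3-SAT with $k$ variables and three distinct variables in each clause. Encode truth values by $\pm1$. Let $\omega^j$ be the partial assignment, with three nonzero entries, that falsifies the $j$th clause. Use the running costs $L_*$ and $L_{\omega^j}$, and put $q=(0,2\alpha,\dots,2\alpha)$.

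If $\omega'$ satisfies the formula, then $x_{\omega'}$ shows that $v(q)\le0$. If the formula is unsatisfiable, take a process that attains $v(q)$. The vector $\omega'$ in (\ref{eq:round}) falsifies some clause $j$, so
\[
3\alpha-5v(q)\le J_{\omega^j}\le2\alpha+v(q).
\]
Hence $v(q)\ge1/(24k^2)$. Computing $v(q)$ to accuracy $1/(50k^2)$ therefore decides satisfiability.

\emph{Part 3.} Take $T=2d$, $\dot s=1$ and $\dot x=(\sin\pi s)^+u$. On $[2i-1,2i]$ the variable $x$ has a constant value $X_i$. With $X_0=0$, the increments $X_i-X_{i-1}$ range independently over $[-2/\pi,2/\pi]$. Let $\varphi_i$ equal $\frac\pi2|\sin\pi s|$ on $[2i-1,2i]$ and $0$ elsewhere. Use the running costs
\[
\varphi_1x,\ \dots,\ \varphi_dx,\qquad -\sum_i\varphi_ix,\qquad -\sum_i\varphi_ix^2,
\]
with $x$ truncated outside $[-d,d]$. Every process then has cost $(X,-\one\cdot X,-|X|^2)$, where $X=(X_1,\dots,X_d)$ fills a parallelepiped. The last step of the proof of Theorem \ref{th:five} shows that $V=Z$ and that this set is strongly concave.
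\end{proof}

\subsection{Discussion}

Fix sufficiently large $K$, $M$ and $T$, and consider the worst case over all $p$ and $U$. Theorems \ref{th:approx} and \ref{th:three} show that $N(\eta)$ has order $\eta^{-3}$ for one state variable. For two state variables, Theorems \ref{th:approx} and \ref{th:two} show that $\log N(\eta)$ has order $1/\eta$. In both cases each walk carries a convex problem. The difference is that on a line, and without a clock, the time spent at each state can be rearranged along a walk with two turns.

\section{Conclusion} \label{s:con}

For scalar autonomous problems with bounded Lipschitz data, we have bounded the nonconvexity of the Pareto optimal set independently of the number of objectives, and we have shown that the bounds are attained. For finite control sets, the same structure gives a global method whose cost is polynomial in that number.

Two questions remain open. The problem in Theorem \ref{th:three} depends on $\eta$. For a single scalar problem, we only know that the largest possible growth exponent of $N(\eta)$ lies between $5/2$ and $3$. Also, Theorem \ref{th:five} does not provide a smooth boundary of $Z_+$ around its paraboloid, so we do not know whether five is the best constant in Corollary \ref{cor:curv}.

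\end{document}
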